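# How many trajectories are needed to estimate a non-compact ARH(1) autocorrelation operator?

Claude

*Autonomous unpublished manuscript*

**Summary.** Stationary Gaussian ARH(1) processes are considered whose autocorrelation operator $\rho$ is diagonal in a known basis, with eigenvalues tending to one. The data are $n$ independent trajectories of length $T$, and the singular values of $I-\rho$ are bounded by a given sequence $(a_k)$. Uniformly consistent estimation in operator norm is shown to be possible if and only if $\sum_k a_k^{n/2}<\infty$. When this series diverges, the Hilbert–Schmidt minimax risk equals that of the constant estimator $I$, for every $T$. The minimax risk is determined for all $(a_k)$ and $T$, up to constants depending only on $n$. It is attained adaptively by thresholding Burg's estimators, with the exact constant whenever the rate is $1/T$. In particular, two trajectories give efficient estimation for every summable $(a_k)$, whereas one trajectory does so only if $\sum_k\sqrt{a_k}<\infty$.

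## 1. Introduction

Estimation theory for autoregressive Hilbertian processes of order one, or ARH(1) processes, mostly concerns compact autocorrelation operators (see [Bosq, 2000; Caponera and Panaretos, 2022]). This includes the recent minimax results. [Mas and Roche, 2026] obtain optimal prediction rates under a condition that makes $\rho$ Hilbert–Schmidt. [Durastanti and Vidotto, 2026] obtain optimal estimation rates over Sobolev classes of uniformly stable spherical autoregressions.

[Ruiz-Medina and Álvarez-Liébana, 2017] introduced the opposite regime, in which the eigenvalues $\rho_k$ tend to one. For componentwise least squares and Bayesian estimators, they state that $T$ times the Hilbert–Schmidt risk tends to $\sum_k(1-\rho_k^2)$. This suggests that $\rho$ is easy to estimate whenever $I-\rho$ has finite trace. We ask **how close to the identity $\rho$ must be for its estimation to be possible at all**. The answer is the Schatten class of order $n/2$, where $n$ is the number of independent trajectories. Longer trajectories cannot replace a missing one.

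The reason is as follows. A component with $\rho_k$ near one is normally recognized because its level is much larger than its increments. However, with probability of order $(1-\rho_k)^{n/2}$, all $n$ copies start near zero, and the component can then imitate a rapidly mixing one. If these probabilities are not summable, infinitely many imitations occur in every observation window.

For a single stationary AR(1) series near the unit root, [Giraitis and Phillips, 2006] and [Andrews and Guggenberger, 2008] derive Gaussian and Cauchy limits for least squares. Such weak limits do not control the rare events above. [Tu et al., 2022] compare few and many trajectories for finite-dimensional linear systems started at zero. Their transition concerns the rate, and occurs when the number of trajectories is comparable to the dimension. Here the dimension is infinite, and a second trajectory can turn an impossible problem into one with a parametric rate. To our knowledge, neither this threshold nor the minimax risk in this regime has been obtained before.

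Section 2 gives the model and two scalar lemmas, which are proved in Sections 7–8. Section 3 defines the estimator, Section 4 contains the main results, and Section 5 gives examples.

## 2. Preliminaries

Let $H$ be a real separable Hilbert space. The Hilbert–Schmidt and operator norms are denoted by $\|\cdot\|_{\mathcal S(H)}$ and $\|\cdot\|_{\mathcal L(H)}$. We consider the centered stationary solution of
$$X_t=\rho(X_{t-1})+\varepsilon_t,\qquad t\in\mathbb Z,$$
with i.i.d. Gaussian innovations.

**Assumption A1.** The operator $\rho$ and the innovation covariance are diagonal in a known orthonormal basis $(\phi_k)$, with eigenvalues $\rho_k\in[0,1)$ and $\sigma_k^2>0$. The variances $C_k=\sigma_k^2/(1-\rho_k^2)$ are summable.

**Assumption A2.** The numbers $\theta_k=1-\rho_k$ tend to zero.

The components $\langle X_t,\phi_k\rangle$ are then independent stationary AR(1) processes. We observe $n\ge1$ independent copies of $(X_0,\dots,X_T)$, with $T\ge1$. Throughout, $c$ and $K$ denote positive constants that depend only on $n$, and
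$$\delta(\theta)=\theta(2-\theta),\qquad w(\theta)=\min\{1,(T\theta)^{n/2}\}.$$
Thus $\delta(\theta_k)=1-\rho_k^2$.

**Definition 2.1.** An *envelope* is a non-increasing sequence $a=(a_k)$ in $(0,1]$ that tends to zero. Let $(\theta_k^*)$ be the decreasing rearrangement of $\theta$, that is, the singular values of $I-\rho$. Set
$$\Theta(a)=\{\theta:\ \theta_k^*\le a_k\text{ for all }k\},\qquad N(a)=\sum_k w(a_k)\in(0,\infty],$$
$$R_{n,T}(a)=\inf_{\check\rho}\ \sup_{\theta\in\Theta(a),\,\sigma}\mathrm E\|\check\rho-\rho\|^2_{\mathcal S(H)}.$$
The infimum is over all estimators, and $\sigma$ is subject to Assumption A1.

Note that $\theta\in\Theta(a)$ whenever its coordinates are bounded by terms of $a$ with distinct indices.

For one component, write $x_t\in\mathbb R^n$ for its $n$ observed values at time $t$, and define
$$D=\sum_{t=1}^T|x_t-x_{t-1}|^2,\qquad S=\sum_{t=1}^T(|x_t|^2+|x_{t-1}|^2),\qquad \hat\theta=D/S\in[0,2].$$
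Then $1-\hat\theta$ is the estimator of [Burg, 1968], and its law does not depend on $\sigma$.

**Lemma 2.1.** *Let $\theta\in(0,1]$, $y=T\hat\theta$ and $b=T\theta$. Then*
$$\mathrm P(y>x)\le K\,w(\theta)\,e^{-x/400},\qquad x\ge\max\{1000b,\,1/50\},\tag{1}$$
$$c\,w(\theta)\le \mathrm P(y>1/50)\le K\,w(\theta),\tag{2}$$
$$\{\mathrm E(y-b)^2\}^{1/2}\le\sqrt{T\delta(\theta)/n}+K.\tag{3}$$

The next lemma hides one rapidly mixing component in a block of slow ones.

**Lemma 2.2.** *Let $B$ be a finite set of components with known innovation variances. Fix background values $0<\theta_j^0\le g<h\le1$, $j\in B$, and $\epsilon\in(0,1/2]$. Put*
$$p_j=(\theta_j^0/h)^{n/2}e^{-nTh/\epsilon},\qquad \Lambda=\sum_{j\in B}p_j,\qquad \eta=\epsilon+\frac2{\Lambda-1},$$
*and assume $\Lambda>1$. Draw $J$ with $\mathrm P(J=j)=p_j/\Lambda$. Set $\theta_J=h$, and $\theta_j=\theta^0_j$ for $j\neq J$. Under the joint law of $J$ and the data, every estimator satisfies*
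$$\mathrm E\sum_{j\in B}(\check\theta_j-\theta_j)^2\ge(h-g)^2(1-\eta),\tag{4}$$
$$\mathrm P\Big(\max_{j\in B}|\check\theta_j-\theta_j|<\frac{h-g}2\Big)\le\sqrt\eta.\tag{5}$$

We call this prior a *spike of height $h$ in $B$*. It does not depend on $T$ or $\epsilon$. If independent spikes are placed in disjoint blocks, the other components carry no information on a given block, so (4)–(5) hold in each block. Such block priors are standard in sparse normal mean estimation (see [Johnstone, 2019]).

**Remark 2.1.** For lower bounds it suffices to consider the diagonal entries of an estimator. Each prior used below satisfies $\theta_k\ge c'a_{2k}$ for some constant $c'>0$. All lower bounds therefore hold for any fixed and *known* innovation covariance with $\sum_k\sigma_k^2/a_{2k}<\infty$. By letting $\sigma_k$ decrease fast enough, one can also impose $C_1>C_2>\cdots$.

## 3. Thresholded diagonal componentwise estimation

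Let $y_k=T\hat\theta_k$ and $m=\#\{k:y_k>1/50\}$. By (2), $\mathrm Em$ is comparable to $N(\theta)=\sum_kw(\theta_k)$, which acts as the dimension of the problem.

If $m=\infty$, set $\tilde\rho_T=I$. Otherwise, let
$$\tau=\min\big\{x\in\mathbb N,\ x\ge A:\ \#\{k:y_k>x\}\ge me^{-x/800}\big\},$$
with $\min\emptyset=\infty$, and set
$$\tilde\rho_T=I-\sum_k\hat\theta_k\mathbf 1\{y_k>\tau\}\,\phi_k\otimes\phi_k.$$
The integer $A$ depends only on $n$, and is fixed in the proof of Theorem 4.2. The estimator uses neither the envelope nor the variances.

The rule for $\tau$ follows the idea of false discovery rate thresholding (see [Benjamini and Hochberg, 1995; Abramovich et al., 2006; Donoho and Jin, 2006]). The number of hypotheses, which is infinite here, is replaced by $m$.

## 4. Minimax risk and asymptotic efficiency

**Theorem 4.1.** *Suppose that $\sum_ka_k^{n/2}=\infty$.*

*(i) For every $T$, $R_{n,T}(a)=\sum_ka_k^2$, which is the maximal risk of the constant estimator $I$.*

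*(ii) For every $T$, the minimax value of $\mathrm E\|\check\rho-\rho\|_{\mathcal L(H)}$ over $\Theta(a)$ is $a_1/2$. It is attained by the constant estimator $(1-a_1/2)I$.*

*(iii) For every sequence of estimators $\check\rho_T$ and every $r_T\to0$, there is a fixed $\theta\in\Theta(a)$ such that, almost surely, $\|\check\rho_T-\rho\|_{\mathcal L(H)}\ge r_T$ for all large $T$.*

*Proof.* The upper bounds in (i)–(ii) are immediate. Fix $q\ge1$, $g\in(0,a_q)$ and $\epsilon\in(0,1/2]$, and take the background $\theta_j^0=a_{j+q}$. Since the series diverges, there are $q$ disjoint finite blocks on which $\theta_j^0\le g$, such that a spike of height $a_k$ in the $k$th block has $\eta\le2\epsilon$. The resulting prior is supported on $\Theta(a)$. By (4),
$$R_{n,T}(a)\ge(1-2\epsilon)\sum_{k\le q}(a_k-g)^2.$$
Letting $g,\epsilon\to0$, and then $q\to\infty$, proves (i). Taking $q=1$ and using (5) proves (ii).

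For (iii), put $h_k=a_{2k-1}$ and $\theta_j^0=a_{2j}$. By monotonicity, $\sum_j(\theta_j^0)^{n/2}=\infty$. Choose $T_1<T_2<\cdots$ such that $r_T\le h_k/4$ for $T\ge T_k$. Then choose disjoint finite blocks $B_k$, with background at most $h_k/2$, such that a spike of height $h_k$ in $B_k$ has $\sqrt\eta\le2^{-k}/T_{k+1}$ for every $T\le T_{k+1}$. Under the product prior, (5) gives
$$\mathrm P\big(\|\check\rho_T-\rho\|_{\mathcal L(H)}<r_T\text{ for some }T\in[T_k,T_{k+1})\big)\le2^{-k}.$$
By the Borel–Cantelli lemma and Fubini's theorem, almost every $\theta$ drawn from this prior has the required property. ∎

The upper bounds follow from an oracle inequality. Write $\Gamma_s(u)=s\{1+\log_+(u/s)\}^2$ for $s\geq 1$, and $\Gamma_0=0$.

**Theorem 4.2.** *Under Assumptions A1–A2, for every integer $s\ge0$,*
$$\big\{\mathrm E\|\tilde\rho_T-\rho\|_{\mathcal S(H)}^2\big\}^{1/2}\le\Big\{\sum_{k\le s}\frac{\delta(\theta_k^*)}{nT}\Big\}^{1/2}+K\Big\{\frac{1+\Gamma_s(N(\theta))}{T^2}+\sum_{k>s}(\theta_k^*)^2\Big\}^{1/2}.\tag{6}$$

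*Proof.* Write $N=N(\theta)$. If $N=\infty$, then (2) and independence give $m=\infty$ almost surely. Hence $\tilde\rho_T=I$, and (6) is trivial. Assume $N<\infty$, so that $\mathrm Em\le KN$.

Let $b_k=T\theta_k$, let $\mathcal I$ index the $s$ largest of these values, and put
$$\Delta=\sum_{k\notin\mathcal I}b_k^2,\qquad j_x=me^{-x/800},\qquad G(x)=\sum_ky_k^2\mathbf 1\{y_k>\max(x,1000b_k)\},$$
with $G(\infty)=0$. The triangle inequality gives
$$T\|\tilde\rho_T-\rho\|_{\mathcal S(H)}\le\Big\{\sum_{k\in\mathcal I}(y_k-b_k)^2\Big\}^{1/2}+\Big\{\sum_{k\in\mathcal I}y_k^2\mathbf 1\{y_k\le\tau\}\Big\}^{1/2}+1001\sqrt\Delta+\sqrt{G(\tau)}.\tag{7}$$
By (3), the first term has $L^2$ norm at most $\{\sum_{k\le s}T\delta(\theta_k^*)/n\}^{1/2}+K\sqrt s$.

*Discarded components.* Splitting at $x=800\log_+(m/s)$ shows that
$$\sum_{x\ge1}x\min(s,j_x)+\sup_{x\ge1}x^2\min(s,j_x)\le K\Gamma_s(m).\tag{8}$$
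For each integer $x\in[A,\tau)$, fewer than $j_x$ of the $y_k$ exceed $x$. Therefore,
$$\sum_{k\in\mathcal I}y_k^2\mathbf 1\{y_k\le\tau\}\le sA^2+\sum_{x\ge A}(2x+1)\min(s,j_x)\le K\Gamma_s(m).$$

*Retained components.* We may assume $m\ge1$. Suppose that $\tau=x$ and $G(x)\le x^2j_x/2$. At least $j_x$ indices have $y_k>x$, and at most $j_x/2$ of them contribute to $G(x)$. The others have $b_k>x/1000$, so $10^6\Delta\ge x^2(j_x/2-s)_+$. It follows that $G(x)\le10^6\Delta+x^2\min(s,j_x)$. By (8), in all cases,
$$G(\tau)\le10^6\Delta+K\Gamma_s(m)+\sum_{x\ge A}G(x)\mathbf 1\{G(x)>x^2j_x/2\}.\tag{9}$$

Condition on the finite set $\mathcal M=\{k:y_k>1/50\}$. The variables $\xi_k=y_k\mathbf 1\{y_k>1000b_k\}$, $k\in\mathcal M$, remain independent. The factors $w(\theta_k)$ in (1) and (2) cancel, giving $\mathrm P(\xi_k>x\mid\mathcal M)\le Ke^{-x/400}$ for $x\ge1$. Thus
$$\mathrm E\{G(x)\mid\mathcal M\}\le Kmx^2e^{-x/400},\qquad \mathrm{Var}\{G(x)\mid\mathcal M\}\le Kmx^4e^{-x/400}.$$
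Fix $A$ so that the first bound is at most $x^2j_x/4$ for all $x\ge A$.

A random variable $Z$ with $\mathrm EZ\le z/2$, where $z>0$, satisfies $Z\mathbf 1\{Z>z\}\le4(Z-\mathrm EZ)^2/z$. Hence the $x$th summand in (9) has conditional expectation at most $Kx^2e^{-x/800}$, and the whole sum has expectation at most $K$.

Finally, $\log_+(m/s)\le\log_+(N/s)+\log_+(m/N)$ and $\log_+^2u\le u$. These give $\mathrm E\Gamma_s(m)\le K\Gamma_s(N)$. Taking $L^2$ norms in (7) proves (6). ∎

**Theorem 4.3.** *For every envelope $a$ and every $T\ge1$, $c\Psi\le R_{n,T}(a)\le K\Psi$, where*
$$\Psi=\sum_{k=1}^\infty\min\Big\{a_k^2,\ \frac{a_k}T+\frac{\log_+^2(N(a)/k)}{T^2}\Big\}.$$
*The upper bound is attained by $\tilde\rho_T$ if $Ta_1\ge1$, and by $I$ otherwise.*

*Proof.* Put $N=N(a)$, $\beta_k=Ta_k$, $L_k=\log_+(N/k)$ and $\psi_k=\min\{\beta_k^2,\beta_k+L_k^2\}$. Then $T^2\Psi=\sum_k\psi_k$.

*Upper bound.* If $\beta_1<1$, then $\Psi=\sum_k a_k^2$, which is the maximal risk of $I$. Otherwise $\psi_1\ge1$. Let $s$ be the largest $k$ with $\beta_k\ge1+L_k$, or $s=0$ if there is none.

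For $k\le s$, monotonicity gives $\psi_k\ge\beta_k$ and $\psi_k\ge(1+L_s)^2/2$. For $k>s$, the inequality $\beta_k<1+L_k$ gives $\beta_k^2\le4\psi_k$. Hence
$$1+\sum_{k\le s}\beta_k+\Gamma_s(N)+\sum_{k>s}\beta_k^2\le KT^2\Psi.$$
Since $N(\theta)\le N$ on $\Theta(a)$, the upper bound follows from (6).

*First lower bound.* With $\sigma$ known, the Fisher information for $\theta$ in one component is
$$\frac{nT}{\delta(\theta)}+\frac{2n(1-\theta)^2}{\delta(\theta)^2}.$$
We use the van Trees inequality (see [Gill and Levit, 1995]). For the squared-cosine prior on an interval of length $l$, on which the information is at most $\mathcal J$, it bounds the quadratic Bayes risk below by $(\mathcal J+4\pi^2/l^2)^{-1}$.

Take independent such priors on $[(1-\kappa)a_k,a_k]$, with $0<\kappa\le1/2$. Since $\delta$ is increasing and concave on $[0,1]$,
$$R_{n,T}(a)\ge\sum_k\Big\{\frac{nT}{(1-\kappa)\delta(a_k)}+\frac K{\kappa^2a_k^2}\Big\}^{-1}.\tag{10}$$
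In particular, $T^2R_{n,T}(a)\ge c\sum_k\min(\beta_k^2,\beta_k)$.

*Second lower bound.* Theorem 4.1 covers $N=\infty$, so let $N<\infty$. The sequence $v_k=\min(\beta_k,L_k)$ is non-increasing, and $\psi_k\le\min(\beta_k^2,\beta_k)+v_k^2$. If $v_k\le40n$, then $v_k^2\le40n\min(\beta_k^2,\beta_k)$. It therefore remains to prove
$$T^2R_{n,T}(a)\ge c\sum_{k\le q}v_k^2,\qquad q=\#\{k:v_k>40n\}.\tag{11}$$
We may assume $q\geq 1$, and then $q\le Ne^{-40}$.

Take the background $\theta_j^0=\min(a_{2j},1/T)$. The weights $(T\theta_j^0)^{n/2}=w(a_{2j})$ are at most one, and their sum is at least $(N-1)/2$. For odd $k\le q$, choose successive disjoint finite blocks $B_k$ with total weight between $\sqrt{N/k}$ and $2\sqrt{N/k}$. This is possible because
$$\sum_{k\le q}2\sqrt{N/k}\le4\sqrt{Nq}\le4Ne^{-20}<(N-1)/2.$$

Place in $B_k$ a spike of height $h_k=v_k/(20nT)$. Then $2/T<h_k\le a_k$, so the prior is supported on $\Theta(a)$. With $\epsilon=1/4$ and $g=1/T$,
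$$\Lambda\ge e^{L_k/2}(Th_k)^{-n/2}e^{-4nTh_k}\ge e^{v_k/2-5nTh_k}=e^{v_k/4}\ge e^{10}.$$
Thus $\eta\le1/2$, and by (4) the block contributes at least $h_k^2/8$ to the Bayes risk. The odd indices carry at least half of $\sum_{k\le q}v_k^2$, which proves (11). ∎

**Theorem 4.4.** *$R_{n,T}(a)=O(1/T)$ if and only if $\sum_ka_k^{\min(1,n/2)}<\infty$. In that case,*
$$\lim_{T\to\infty}TR_{n,T}(a)=\lim_{T\to\infty}T\sup_{\theta\in\Theta(a)}\mathrm E\|\tilde\rho_T-\rho\|^2_{\mathcal S(H)}=\frac1n\sum_k a_k(2-a_k).$$

*Proof.* Applying Fatou's lemma to (10), and letting $\kappa\to0$, gives $\liminf TR_{n,T}(a)\ge\sum_k\delta(a_k)/n$. Together with Theorem 4.1, this proves necessity and the lower bound.

Now suppose that the series converges. For $n=1$, $N(a)\le\sqrt T\sum_k\sqrt{a_k}$. For $n\ge2$, $N(a)/T\le\sum_k\min(1/T,a_k)\to0$. In both cases $N(a)=o(T)$. Take $s=\#\{k:Ta_k\ge1\}\le N(a)$. Then
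$$\Gamma_s(N(a))\le4N(a)=o(T),\qquad T\sum_{k>s}a_k^2\le\sum_{k>s}a_k\to0.$$
The last term of (6) is therefore $o(T^{-1/2})$, uniformly on $\Theta(a)$. ∎

**Corollary 4.1.** *The minimax risk over $\Theta(a)$ tends to zero in operator norm if and only if $\sum_ka_k^{n/2}<\infty$. It tends to zero in Hilbert–Schmidt norm if and only if $\sum_ka_k^{\min(2,n/2)}<\infty$.*

*Proof.* By Theorem 4.1, we may assume $\sum_k a_k^{n/2}<\infty$, so that $N(a)=O(T^{n/2})$. Then $\Psi\to0$ by dominated convergence if $\sum_k a_k^2<\infty$, and $\Psi=\infty$ otherwise.

For the operator norm, use the unthresholded $\hat\theta_k$, whose errors are at most 2. Fix $r>0$. The number of indices with $\theta_k>r/1000$ is bounded on $\Theta(a)$, and each of them has mean squared error at most $K/T$, by (3). For large $T$, (1) shows that the probability of an error exceeding $r$ at any other index is at most $KN(a)e^{-Tr/400}\to0$. ∎

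The same threshold governs the classical estimator of [Ruiz-Medina and Álvarez-Liébana, 2017], even at a fixed parameter. For $n=1$, let $\hat\rho^{\rm LS}$ be the diagonal operator whose coefficient on each component is $\sum_{t=1}^Tx_{t-1}x_t/\sum_{t=1}^Tx_{t-1}^2$.

**Proposition 4.1.** *If $\sum_k\sqrt{\theta_k}<\infty$, then $T\,\mathrm E\|\hat\rho^{\rm LS}-\rho\|_{\mathcal S(H)}^2\to\sum_k(1-\rho_k^2)$. Otherwise, for every $T$, the coefficients $\hat\rho_k^{\rm LS}$ are almost surely dense in $\mathbb R$, so $\hat\rho^{\rm LS}$ is unbounded.*

The proof is in Section 7.

**Remark 4.1.** The Bayesian coefficients in Theorem 4.1 of that paper are at most $\hat\rho_k^{\rm LS}$, so they too are unbounded in the divergent case. This includes $1-\rho_k^2=k^{-1-\gamma}$ with $0<\gamma\le1$, which its Assumption A2B allows. That theorem also assumes $\|\rho\|_{\mathcal L(H)}<1$ and, in each component, $\sum_t\varepsilon_tx_{t-1}\ge0$ almost surely. We have retained neither condition. The first is incompatible with $\rho_k\to1$. The second fails in the Gaussian model, since the last summand is conditionally a nondegenerate normal variable.

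## 5. Examples

### 5.1 Example 1

Let $a_k=k^{-\alpha}$. If $\alpha\le2/n$, the data do not reduce the minimax risk. If $\alpha>\max(2/n,1/2)$, then $N(a)\asymp T^{1/\alpha}$. Since $\sum_k\log_+^2(N/k)\le2N$, Theorem 4.3 gives
$$R_{n,T}(a)\asymp\begin{cases}T^{-1},&\alpha>1,\\ T^{-1}\log T,&\alpha=1,\\ T^{-2+1/\alpha},&\alpha<1.\end{cases}$$
For instance, when $\alpha=3/2$,
$$R_{1,T}(a)=\zeta(3)\quad\text{for every }T,\qquad\qquad R_{2,T}(a)\sim\frac{\zeta(3/2)-\zeta(3)/2}{T}.$$

### 5.2 Example 2

The logarithmic term describes how the obstruction emerges from finitely many components. Let $p\ge\max(2,T^2)$. Take $a_1=1$, followed by $p$ terms equal to $1/p$, followed by the terms $4^{-j}/p$, $j\ge1$. The trace of $I-\rho$ is then less than 3. We have $N(a)\asymp\sqrt{Tp}$ for $n=1$, and $N(a)\asymp T$ for $n=2$. Hence, uniformly in $p$,
$$R_{1,T}(a)\asymp\min\Big\{1,\frac1T+\frac{\log^2p}{T^2}\Big\},\qquad R_{2,T}(a)\asymp\frac1T.$$
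One trajectory must be much longer than $\log p$, whereas the rate from two trajectories does not depend on $p$.

### 5.3 Example 3

Two kinds of additional information remove the obstruction.

First, suppose that the stationary variances $C_k$ are known. Then $D_k/(2nTC_k)$ is unbiased for $\theta_k$. The covariance matrix of the increments has norm at most
$$\sup_{|z|=1}\sigma_k^2\frac{|1-z|^2}{|1-\rho_kz|^2}\le4C_k\theta_k,$$
so this estimator has variance at most $8\theta_k^2/(nT)$. By Remark 2.1, knowing the innovation variances instead gives no such gain.

Second, suppose that $\theta_k\le a_k$ holds in a known order, with $\sum_k a_k<\infty$. Use $\hat\theta_k$ when $Ta_k\ge1$, and zero otherwise. By (3), the risk is $O(1/T)$ even for $n=1$.

## 6. Final comments

When only the singular values of $I-\rho$ are constrained, $n$ trajectories allow uniform estimation exactly up to the Schatten class of order $n/2$. The lower bounds also apply to any larger model, including one with unknown eigenvectors. The upper bounds use the known basis and Gaussianity, and their numerical constants have not been optimized. All results concern recovery of the operator. They do not imply a similar obstruction for prediction, where the error in component $k$ is weighted by $C_k$.

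## 7. Supplementary Material: real-valued AR(1) processes near the unit root

Here $\rho=1-\theta$ is a scalar, $\delta=\delta(\theta)$, and $\|\cdot\|_p$ is the $L^p$ norm. With $\sigma=1$, the density of $(x_0,\dots,x_T)$ is
$$f_\theta=(2\pi)^{-n(T+1)/2}\delta^{n/2}e^{-Q_\theta/2},\qquad Q_\theta=(1-\theta)D+\theta^2\sum_{t=1}^{T-1}|x_t|^2+\theta(|x_0|^2+|x_T|^2).$$

We use two consequences of this formula. First, for $\theta\le h\le 1$ we have $Q_\theta-Q_h\le hD$ and $\delta(\theta)/\delta(h)\ge\theta/h$. Also, $\mathrm E_hD=2nT/(2-h)\le2nT$. The event $\mathcal G=\{D\le2nT/\epsilon\}$ therefore satisfies
$$\mathrm P_h(\mathcal G)\ge1-\epsilon,\qquad f_\theta\ge(\theta/h)^{n/2}e^{-nTh/\epsilon}f_h\quad\text{on }\mathcal G.\tag{12}$$

Second, let $d\mu=(2\pi)^{-n(T+1)/2}e^{-D/2}\,dx_0\cdots dx_T$. For $\theta<1$ and any scale-invariant $F\ge0$, the bound $Q_\theta\ge\rho D$ and a change of scale give
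$$\mathrm E_\theta F\le\delta^{n/2}\rho^{-n(T+1)/2}\int F\,d\mu.\tag{13}$$
Let $z$ be any weighted average of the $x_t$. Then $\mu$ is the product of the standard Gaussian law for the increments and the measure $(2\pi)^{-n/2}dz$.

*Proof of (1).* Put $r=x/T$. We may assume $r\le2$, so that $\theta\le1/500$.

The vectors $(\cos(\pi jt/T))_{0\le t\le T}$, $0\le j\le T$, diagonalize the form $D$ relative to $S$. The eigenvalues are $\lambda_j=1-\cos(\pi j/T)\le5j^2/T^2$. With $z=\sum_{t=1}^T(x_t+x_{t-1})/(2T)$, it follows that under $\mu$
$$D=\sum_{j=1}^T\chi_j,\qquad S=2T|z|^2+\sum_{j=1}^T\chi_j/\lambda_j,$$
where the $\chi_j$ are independent $\chi_n^2$ variables. For $u=r/500$,
$$\mu(D>rS)\le\int e^{u(D-rS)/2}d\mu=(2urT)^{-n/2}\prod_{j=1}^T(1-u+ur/\lambda_j)^{-n/2}.$$

Now $1-u+ur/\lambda_j\ge(1-u)(1+ur/\lambda_j)$, and $ur/\lambda_j\ge1$ for $j\le x/50$. Since $x/50\le T$,
$$\prod_{j=1}^T(1-u+ur/\lambda_j)\ge e^{-0.004x}\,2^{x/50-1}.$$
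Moreover, $\rho^{T+1}\ge e^{-4b}\ge e^{-0.004x}$. Since $(\log2)/50-0.008>1/200$, (13) yields
$$\mathrm P(y>x)\le(1000b/x^2)^{n/2}e^{-x/400}.$$
In the stated range of $x$, the prefactor is at most $Kw(\theta)$. ∎

*Proof of (2).* The upper bound follows from (1) if $1000b\le1/50$. Otherwise it is trivial, because $w(\theta)\ge c$.

A nonnegative Gaussian quadratic form satisfies $\mathrm ED^2\le3(\mathrm ED)^2$. The Paley–Zygmund inequality thus gives $\mathrm P(D\ge \mathrm ED/2)\ge1/12$. Also, $\mathrm P(S>24\,\mathrm ES)\le1/24$ and $\mathrm ED/\mathrm ES=\theta$. Hence
$$\mathrm P_\theta(\hat\theta\ge\theta/48)\ge1/24,$$
which proves the lower bound for $b\ge1$. For $b<1$, apply this inequality at $h=1/T$, and use (12) with $\epsilon=1/48$. This gives $\mathrm P_\theta(y>1/50)\ge b^{n/2}e^{-48n}/48$. ∎

*Proof of (3).* If $T<13$, then $y$ and $b$ are bounded. If $b<1$, integrating (1) gives $\mathrm Ey^2\le K$. Assume therefore that $T\ge13$ and $b\ge1$, and rescale so that the stationary variance is one. Put
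$$V=\sum_{t=1}^T|x_{t-1}|^2,\qquad M=\sum_{t=1}^T\langle x_{t-1},x_t-\rho x_{t-1}\rangle,\qquad\bar S=\frac S{2nT}.$$
Direct expansion gives
$$y-b=\frac U{2n\bar S},\qquad U=\rho(|x_T|^2-|x_0|^2)-2M.$$

We have $\mathrm EM^2=nT\delta$, $\mathrm E\bar S=1$ and $\mathrm{Var}\,V\le4nT/\theta$. Since all $L^p$ norms are equivalent on Gaussian polynomials of degree two,
$$\|U\|_2\le2\sqrt{nT\delta}+K,\qquad\|U\|_6\le K\sqrt b,\qquad\|\bar S-1\|_6\le K/\sqrt b.$$

For the denominator, let $l=\lfloor T/13\rfloor\ge T/26$, so that $\rho^l\le e^{-1/26}$. For $0\le i<l$, the values of the first trajectory at times $i,i+l,\dots,i+12l$ form a vector $Y_i\in\mathbb R^{13}$. Its density is bounded by an absolute constant, and hence $\mathrm E|Y_i|^{-12}\le K$. Since $S\ge V\ge\sum_i|Y_i|^2$, Jensen's inequality gives $\|T/V\|_6+\|1/\bar S\|_6\le K$.

Hölder's inequality now yields
$$\|y-b-U/(2n)\|_2\le\|U\|_6\,\|\bar S-1\|_6\,\|1/\bar S\|_6\le K,$$
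and (3) follows. ∎

*Proof of Proposition 4.1.* Suppose first that $\sum_k\sqrt{\theta_k}=\infty$. For a nonempty open interval $O$, let $2\epsilon=\mathrm P_1(\hat\rho^{\rm LS}\in O)>0$. Applying (12) with $h=1$ gives $\mathrm P_\theta(\hat\rho^{\rm LS}\in O)\ge\epsilon e^{-T/\epsilon}\sqrt\theta$. By the second Borel–Cantelli lemma, almost surely every interval with rational endpoints contains infinitely many coefficients.

For the convergent case, let $T\ge13$. If $b\ge1$, then $T(\hat\rho^{\rm LS}-\rho)=M/(V/T)$, and the preceding Hölder argument gives $\|T(\hat\rho^{\rm LS}-\rho)-M\|_2\le K$. Thus $T\,\mathrm E(\hat\rho^{\rm LS}-\rho)^2$ is at most $K\theta$, and it tends to $\delta$ for fixed $\theta$.

If $b<1$, use (13) with $z=T^{-1}\sum_{t<T}x_t$ and $W_t=x_t-z$. Then
$$\hat\rho^{\rm LS}-1=\frac{z(W_T-W_0)+M_0}{Tz^2+V_0},\qquad V_0=\sum_{t<T}W_t^2,\qquad M_0=\frac{W_T^2-W_0^2-D}2.$$
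Integrating over $z$ gives
$$\mathrm E_\theta(\hat\rho^{\rm LS}-1)^2\le K\sqrt\theta\;\mathrm E\big\{T^{-3/2}(W_T-W_0)^2V_0^{-1/2}+T^{-1/2}M_0^2V_0^{-3/2}\big\},$$
where the expectation on the right is over standard Gaussian increments.

Under this law, $\|(W_T-W_0)^2\|_2\le KT$ and $\|M_0^2\|_2\le KT^2$. Diagonalizing the path Laplacian gives independent standard normal variables $\gamma_j$ such that
$$V_0=\sum_{j=1}^{T-1}\frac{\gamma_j^2}{2-2\cos(\pi j/T)}\ge cT^2\sum_{j=1}^7\gamma_j^2.$$
Hence $\mathrm EV_0^{-3}\le KT^{-6}$, and the Cauchy–Schwarz inequality gives $\mathrm E_\theta(\hat\rho^{\rm LS}-1)^2\le K\sqrt\theta\,T^{-3/2}$.

Since $T\theta^2\le\theta$ when $b<1$, both cases give $T\,\mathrm E(\hat\rho^{\rm LS}-\rho)^2\le K\sqrt\theta$. Dominated convergence over the components completes the proof. ∎

## 8. Supplementary Material 2: locating a hidden component

*Proof of Lemma 2.2.* Let $Y_j$ be the data of component $j$, divided by $\sigma_j$. The posterior probability of $J=j$ is
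$$\pi_j=\frac{Z_j}{\sum_{i\in B}Z_i},\qquad Z_i=p_i\frac{f_h(Y_i)}{f_{\theta_i^0}(Y_i)}.$$
By (12), $Z_i\le1$ whenever $Y_i\in\mathcal G$.

Given $J=j$, the variable $W=\sum_{i\ne j}Z_i\mathbf 1\{Y_i\in\mathcal G\}$ is a sum of independent $[0,1]$-valued terms. Its mean is
$$\nu=(\Lambda-p_j)\mathrm P_h(\mathcal G)\ge(\Lambda-1)/2.$$
Using $u^z\le1-(1-u)z$ for $u\in(0,1]$ and $z\in[0,1]$, we obtain
$$\mathrm E\Big\{\frac1{1+W}\,\Big|\,J=j\Big\}=\int_0^1\mathrm E\{u^W\mid J=j\}\,du\le\int_0^1e^{-(1-u)\nu}du\le\frac2{\Lambda-1}.$$
If $Y_j\in\mathcal G$, then $\pi_j\le1/(1+W)$. The complementary event has conditional probability at most $\epsilon$. Therefore,
$$\mathrm E\sum_j\pi_j^2=\mathrm E\pi_J\le\eta.$$

The quadratic Bayes risk equals $\sum_j(h-\theta_j^0)^2\,\mathrm E\{\pi_j(1-\pi_j)\}$, which proves (4).

The possible parameter vectors are at supremum distance at least $h-g$ from each other. An estimate is therefore at distance less than $(h-g)/2$ from at most one of them. The probability in (5) is thus at most $\mathrm E\max_j\pi_j\le\sqrt\eta$. ∎
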